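# Misspecified Models with Dimension Proportional to the Sample Size: A Berry–Esseen Theorem for the Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed effect generalized linear model with $p$ parameters is fitted to $m$ iid clusters of bounded size that come from another law, such as a mixed effect model. Chen (2005) established asymptotic normality of the maximum likelihood estimator (MLE) for $p=O(m^\theta)$, $\theta<1/4$. We allow $p$ to be proportional to $m$.

We treat canonical working models with bounded derivatives, including the linear and logistic models. We assume a bounded Kullback–Leibler parameter, a well conditioned second moment matrix, and bounded moments of all orders for the responses and for one-dimensional projections of the covariates. Either $p/m$ is below a small constant, or it is below the exponent in a small-ball condition and the MLE stays bounded.

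Then every linear contrast of the unpenalized MLE whose variance is nondegenerate satisfies a Berry–Esseen bound of order $m^{-1/2+\epsilon}$ about its mean. The mean lies within $O(p/m)$ of the Kullback–Leibler parameter, and the sandwich variance estimator is consistent when $p=o(m)$. For an extra variable whose regression on the other variables is linear, the mean is negligible and the variance can be estimated consistently in the proportional regime too. In logistic mixed models, Bonferroni selection then admits asymptotically the nominal expected number of such variables.

# Chapter 1. Background and Preliminaries

## 1.1 Background

A likelihood that ignores a random effect is wrong, but it is easy to maximize and is often used. White [24] described the maximizer of a wrong likelihood in fixed dimension. Portnoy [20] and He and Shao [12] let the dimension grow. Chen [7] joined the two questions for clustered data. Theorems 3.2 and 3.4 there give asymptotic normality of every linear contrast of the MLE when $p=O(n^\theta)$ with $\theta<1/4$, where $n$ is the sample size. For linear models, [7] also studies how many extra variables a Bonferroni-adjusted selection admits.

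Later work has followed two lines. The first keeps the covariate law general and requires $p/n\to0$. Wang [23] treats clustered binary data with $p^3/n\to0$. Chang, Kuchibhotla and Rinaldo [5] and Lin et al. [17] obtain normality, after a bias of order $p/n$ is removed, up to about $p=n^{2/3}$. Chang and Kuchibhotla [4] reach $p\log^2n=o(n)$ in linear regression with a different, higher-order estimator.

The second line lets $p$ be proportional to $n$ and imposes more structure. The covariates are Gaussian in [1, 21, 26] and are built from independent entries in [8]. Lei, Bickel and El Karoui [15] prove normality about the mean for fixed designs, in a correct linear model with a strongly convex loss. Yaakoubi et al. [25] consider concentrated designs and take normality of the estimator as an assumption.

The closest result is that of Louart [18]. It is a quantitative central limit theorem for *regularized* estimators with $p=O(n)$. The observations are independent, but need not be Gaussian, isotropic or identically distributed, or have iid entries. Gaussian fluctuation for dependent covariates is therefore not new in itself. We know of no earlier theorem in the proportional regime that covers the unpenalized MLE for clustered data under moment and small-ball conditions on the design, or that attains the rate $m^{-1/2+\epsilon}$ for such designs.

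## 1.2 Overview

Section 2.1 proves the main result, Theorem 2.1. It gives a Berry–Esseen bound whose exponent is optimal up to $\epsilon$, and a second approximation that is accurate far into the tails. Section 2.2 compares the center and variance with the classical ones. Section 2.3 treats extra variables. Section 2.4 verifies the conditions on the responses for logistic mixed models and treats Bonferroni selection.

The covariates may depend on one another, both within a row and within a cluster. Their norms need not concentrate, so scale mixtures are allowed. Cluster-level and within-cluster covariates may appear together.

There are four restrictions.

1. We require more moments than [7], and we do not cover the Poisson working model.
2. When $p/m$ is not small, boundedness of the MLE is an assumption.
3. We prove that the variance is nondegenerate for *every* contrast only when $p/m$ is small. For larger ratios we prove it in logistic mixed models, for the extra variables of Section 2.3 and for all but $O(m^\epsilon)$ coordinates.
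4. The center is the mean of the MLE. It can differ from the Kullback–Leibler parameter by more than a standard error when $p\gg\sqrt m$.

The leave-one-out expansions originate with El Karoui et al. [8, 9]. The use of two partly overlapping samples follows Chatterjee [6], and the last step adapts Bolthausen [2].

## 1.3 Notations

Cluster $i\le m$ is $Z_i=(X_i,y_i)$, where $X_i$ is an $N\times p$ matrix with rows $x_{ij}'$ and $y_i\in\mathbb R^N$. The number $N$ is fixed. Smaller clusters are padded with zero rows and zero responses. The matrix $\mathbf X$ stacks all the $X_i$. We write $\kappa=p/m$ and $\Sigma=EX_1'X_1$.

**The True Model:** The clusters are iid, with a law that may change with $m$. Nothing else is assumed about its form.

**The Working Model:** The responses are treated as independent, with canonical link and cumulant function $b$. The negative log likelihood of cluster $i$ is
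$$\ell_i(\beta)=\sum_j\{b(x_{ij}'\beta)-y_{ij}x_{ij}'\beta\}.$$

Derivatives of $b$ act on vectors entry by entry. Put $W_i(\beta)=\operatorname{diag}b''(X_i\beta)$. The Kullback–Leibler parameter $\beta^\star$ minimizes $E\ell_1$. With $r_i^\star=y_i-b'(X_i\beta^\star)$, let
$$A=EX_1'W_1(\beta^\star)X_1,\qquad B=EX_1'r_1^\star r_1^{\star\prime}X_1,\qquad \sigma_v^2=v'A^{-1}BA^{-1}v .$$

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_q$ is the $L^q$ norm. The variable $\nu$ is standard normal with distribution function $\Phi$. Constants $c,C$ depend only on $b$, $N$, the constants in Section 1.5, and any exponents or fixed thresholds named in the statement. We take $m$ large.

## 1.4 Definitions

**Definition 1.1.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-s})$ for every $s$.

**Definition 1.2.** For deterministic $a>0$, write $U\lesssim a$ if $\|U\|_q\le C_qa$ for all $q$. Write $U\prec a$, or $U=O_\prec(a)$, if $\|U\|_q\le C_{q,\epsilon}m^\epsilon a$ for all $q$ and all $\epsilon>0$.

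The second notation is a moment form of the one in [10]. Both relations respect sums, products and conditional expectations. The relation $\prec$ also respects maxima over polynomially many variables, and it implies $|U|\le m^\epsilon a$ w.o.p.

The variables we estimate have all their $L^q$ norms bounded by $C_qm^C$. For inverses of unpenalized Gram matrices this holds after they are set to zero off an event that holds w.o.p. We may therefore restrict to such events without comment.

Burkholder's inequality states that martingale differences in a Hilbert space satisfy $\|\sum d_i\|_q\le C_q\|(\sum\|d_i\|^2)^{1/2}\|_q$ for $q\ge2$. Let $F$ be a function of independent variables, and let $F_i$ not depend on the $i$th one. Applying the inequality to the Doob martingale gives
$$\|F-EF\|_q\le C_q\Big(\sum_i\|F-F_i\|_q^2\Big)^{1/2}.\tag{1.1}$$

## 1.5 Assumptions

Fix $K\ge1$ and constants $K_q$.

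**Assumption 1.1.** The function $b$ is fixed and five times continuously differentiable. It satisfies $b''>0$ and $|b^{(j)}|\le K$ for $2\le j\le5$.

**Assumption 1.2.** We have $K^{-1}I\le\Sigma\le KI$. For every $q$ and every unit vector $h$, $E\|X_1h\|^q+E\|y_1\|^q\le K_q$. The parameter $\beta^\star$ exists and $\|\beta^\star\|\le K$.

**Assumption 1.3.** One of the following holds.

(I) $p\le\kappa_0m$, where $\kappa_0>0$ is a constant determined in Theorem 1.1 and Lemma 2.3.

(II) For constants $\bar\kappa<\alpha$, we have $p\le\bar\kappa m$ and $P(\|X_1h\|\le t)\le Kt^\alpha$ for all $t>0$ and all unit $h$. Also, with probability at least $1/K$, the likelihood has a maximizer of norm at most $K$.

Assumption 1.2 has three consequences that we use constantly. First, $\|X_1\|\lesssim\sqrt p$. Second, if $w$ is independent of $Z_i$, then $\|X_iw\|$ obeys any $\lesssim$ or $\prec$ bound that $\|w\|$ obeys. Third, the Paley–Zygmund inequality gives
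$$P(\|X_1h\|\ge c)\ge c\qquad(\|h\|=1).\tag{1.2}$$
Since $X_1\beta^\star$ is tight, (1.2) implies $cI\le A\le CI$.

**Remark 1:** Case (I) permits discrete covariates. In case (II), $N$ independent Gaussian rows give $\alpha=N$, so $p$ may exceed the number of clusters. For the linear working model, boundedness of the MLE follows from Theorem 1.1 after $K$ is enlarged. For correctly specified logistic regression with Gaussian covariates, it holds below the existence threshold [21, 26].

**Remark 2:** Bounded moments of the individual covariates, as in [7], do not suffice for linear growth. Let $N=1$, and draw the covariate vector uniformly from the rows of a $p\times p$ Hadamard matrix. Its entries are $\pm1$ and $\Sigma=I$. If $p/m$ has a positive limit, then with probability tending to one some row is never drawn, and the MLE is not unique.

## 1.6 The Problem of Increasing Dimension

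When $p$ is proportional to $m$, the Hessian is not close to its expectation. We use one-sided bounds instead.

**Lemma 1.1.** Let Assumption 1.2 hold and $p\le Cm$. Then $\|\mathbf X\|\prec\sqrt m$. If $\omega_i=\omega(Z_i)\ge0$ and $\omega_i\lesssim1$, then uniformly in $T\ge0$,
$$\sup_{\|h\|\le1}\frac1m\sum_{i,j}\omega_i\,(|x_{ij}'h|-T)_+\lesssim\frac1{1+T}+\sqrt\kappa .\tag{1.3}$$

**Proof:** The matrix Chernoff bound [22] concerns independent nonnegative definite $p\times p$ matrices of norm at most $L$. Their sum exceeds $t$ in norm with probability at most $p2^{-t/L}$, provided $t$ is at least six times the norm of its mean. Apply it to $X_i'X_i$ truncated at $L=m^{1+\epsilon}$, with $t=m^{1+2\epsilon}$. The truncation changes nothing w.o.p.

For fixed $h$, the average in (1.3) has mean at most $C/(1+T)$. Fix $j$. The maps $u\mapsto(|u|-T\omega_i)_+$ are contractions that vanish at zero. By symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12], the centered supremum has $L^q$ norm at most a constant times that of $\|m^{-1}\sum_i\varepsilon_i\omega_ix_{ij}\|$, where the $\varepsilon_i$ are independent signs. This is $\lesssim\sqrt\kappa$ by Burkholder's inequality. □

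**Theorem 1.1.** Let Assumptions 1.1–1.3 hold and fix $R$. There is $\lambda>0$ such that w.o.p.
$$\sum_{i\in S}X_i'W_i(\beta)X_i\ge\lambda mI\quad\text{whenever }|S|\ge m-\sqrt m\text{ and }\|\beta\|\le R.$$
In case (I), decreasing $\kappa_0$ does not change $\lambda$. In case (II), boundedness of the MLE is not used.

**Proof:** Put $G_{\mathcal I}=\sum_{i\in\mathcal I}X_i'X_i$. We first find $\delta_0,t\in(0,1/2)$ such that w.o.p.
$$G_{\mathcal I}\ge t^2mI\quad\text{whenever }|\mathcal I|\ge(1-\delta_0)m.\tag{1.4}$$
The argument smooths over directions, in the spirit of [19].

By Burkholder's inequality, $\operatorname{tr}\mathbf X'\mathbf X\le2Kmp$ w.o.p. Suppose this holds and $h_0'G_{\mathcal I}h_0\le t^2m$ for some unit $h_0$. By Markov's inequality, at least half of the unit ball, by volume, consists of points $w$ with $w'G_{\mathcal I}w\le4Km$. For these points, $h=h_0+tw$ satisfies $1/2\le\|h\|\le3/2$ and $h'G_{\mathcal I}h\le10Kt^2m$. So for every $\mu>0$,
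$$\int_{1/2\le\|h\|\le3/2}e^{-\mu h'G_{\mathcal I}h}\,dh\ge\tfrac12\,t^pe^{-10K\mu t^2m}\operatorname{vol}(\text{unit ball}).$$
Let $\varrho(\mu)=\sup_{\|h\|\ge1/2}Ee^{-\mu\|X_1h\|^2}$. By Markov's inequality, the last display has probability at most
$$2\Big(\frac3{2t}\Big)^pe^{10K\mu t^2m}\varrho(\mu)^{|\mathcal I|}.$$

In case (I) take $\mu=1$, so that $\varrho(1)\le e^{-c}$ by (1.2). Choose $t$ small, and then $\delta_0$ and $\kappa_0$ small. The bound remains exponentially small after summation over $\mathcal I$.

In case (II) take $\mu=t^{-2}$, so that $\varrho(\mu)\le Ct^\alpha$. Choose $\delta_0$ with $\alpha(1-\delta_0)>\bar\kappa$. The sum over $\mathcal I$ is at most $(Ct^{\alpha(1-\delta_0)-\bar\kappa})^m$, which is exponentially small for small $t$. This proves (1.4).

Next let $\Xi=\sup_{\|\beta\|\le R}\sum_{i,j}\min(|x_{ij}'\beta|,T)$. By (1.3), $E\Xi\le C_1m$ with $C_1$ independent of $T$. The bounded differences inequality gives $\Xi\le2C_1m$ w.o.p. Take $T=4C_1/\delta_0$. For every $\beta$ in the ball, at most $\delta_0m/2$ clusters contain a row with $|x_{ij}'\beta|>T$. Remove them from $S$ and apply (1.4). The theorem follows with $\lambda=t^2\min_{|u|\le T}b''(u)$. □

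# Chapter 2. Generalized Linear Models

## 2.1 Asymptotic Normality

Let $\mathcal A$ be the event that the likelihood has a unique maximizer and that its norm is at most $K+2$. Let $\hat\beta$ be this maximizer on $\mathcal A$ and zero otherwise. For a deterministic unit vector $v$, put
$$\beta^\dagger=E\hat\beta,\qquad T_v=\sqrt m\,v'(\hat\beta-\beta^\dagger),\qquad\tau_v^2=\operatorname{Var}T_v .$$

**Theorem 2.1.** Under Assumptions 1.1–1.3, $\mathcal A$ holds w.o.p. For all $\epsilon,s,\tau_0>0$, the following hold uniformly in $v$.

(i) If $\tau_v\ge\tau_0$, then
$$\sup_t\big|P(T_v\le t\tau_v)-\Phi(t)\big|\le Cm^{-1/2+\epsilon}.$$

(ii) With $h=m^{-1/4+\epsilon}$, for all real $t$ and without any condition on $\tau_v$,
$$P(\tau_v\nu\le t-h)-Cm^{-s}\le P(T_v\le t)\le P(\tau_v\nu\le t+h)+Cm^{-s}.$$

**Remark:** The exponent $1/2$ in (i) cannot be improved, as the mean of Bernoulli variables shows. When $\tau_v\ge\tau_0$, part (ii) gives tail probabilities with vanishing relative error out to any fixed multiple of $\sqrt{\log m}$.

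The proof writes $T_v$ as a martingale and shows that each conditional variance is within $O_\prec(m^{-1/2})$ of a constant. Leverages need not concentrate over the covariates. We show instead that they concentrate over the *sample*, with the covariate held fixed. Assumptions 1.1–1.3 are in force in all the lemmas below.

### 2.1.1 An Auxiliary Estimator

Let $\varphi$ be a smooth convex function on $[0,\infty)$ that vanishes on $[0,\sqrt K(K+3)]$ and has $\varphi''=1$ beyond some point. Define
$$\Pi(\beta)=m\,\varphi\big(\sqrt{\beta'\Sigma\beta}\big)+\frac{\beta'\Sigma\beta}{2m}.$$
The second and third derivatives of $\Pi$ have norm at most $Cm$, and $\nabla\Pi(\beta)$ is a multiple of $\Sigma\beta$. The first term vanishes for $\|\beta\|\le K+3$. Its Hessian is at least $cmI$ outside a ball of some constant radius $R$. This penalty is a device of the proof only.

From now on, $S$ is a set that omits a bounded number of clusters, and $\sum_x$ runs over the rows $x'$ of the clusters in $S$. Put
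$$L_S=\sum_{i\in S}\ell_i+\Pi,\quad\beta_S=\arg\min L_S,\quad H=\nabla^2L_S(\beta_S),\quad Q=H^{-1}.$$
For the full sample we write $L$ and $\tilde\beta$.

Let $\Lambda_S=\sup_\beta m\|\nabla^2L_S(\beta)^{-1}\|$. It is at most $Km^2$ always, and by Theorem 1.1 it is at most $C$ w.o.p. Hence $\Lambda_S\lesssim1$, $\|Q\|\lesssim m^{-1}$, and
$$\|\beta_1-\beta_2\|\le m^{-1}\Lambda_S\|\nabla L_S(\beta_1)-\nabla L_S(\beta_2)\|.\tag{2.1}$$

**Lemma 2.1.** Suppose that $\nabla L_S(\beta_S+\delta)=t$, where $\|t\|\prec m^{1/2}$ and $\max_{l\in S}\|X_lQt\|\prec m^{-1/2}$. Then
$$\|\delta-Qt\|\prec m^{-1},\qquad\max_{l\in S}\|X_l\delta\|\prec m^{-1/2}.$$

**Proof:** By Taylor's formula,
$$\|\nabla L_S(\beta_S+Qt)-t\|\le C\|\mathbf X\|\Big\{\sum_x(x'Qt)^4\Big\}^{1/2}+Cm\|Qt\|^2\prec1.$$
The first claim follows from (2.1). The second follows from the first and $\|X_l\|\prec m^{1/2}$. □

### 2.1.2 Adding One Cluster

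Let $z=(X,y)$ be a cluster outside $S$. A subscript $+$ marks quantities computed from $S$ together with $z$. Put
$$\delta=\beta_+-\beta_S,\qquad r=y-b'(X\beta_+).$$
The likelihood equations give $\nabla L_S(\beta_S+\delta)=X'r$. We call a random vector *free of $z$* if it and the clusters in $S$ are jointly independent of $z$.

**Lemma 2.2.**

(i) $\|\beta_S-\beta^\star\|\lesssim\sqrt\kappa$, $\ \|\delta\|\lesssim\sqrt p/m$, $\ \|X\delta\|\lesssim\kappa$, and $\|X\beta_+\|+\|r\|\lesssim1$.

(ii) $\|\delta-QX'r\|\prec m^{-1}$ and $\max_{l\in S}\|X_l\delta\|\prec m^{-1/2}$.

(iii) If $w$ is free of $z$ and $\|w\|\prec1$, then $w'\delta\prec m^{-1}$.

**Proof:** Apart from a term of order $m^{-1}$, $\nabla L_S(\beta^\star)$ is a sum of iid centered vectors of norm $\lesssim\sqrt p$. So (2.1) gives the first bound in (i). Since $\beta_S$ is free of $z$, $\|X\beta_S\|\lesssim1$. Apply (2.1) to $L_+$, whose gradient at $\beta_S$ is $X'\{b'(X\beta_S)-y\}$. This bounds $\delta$, and the rest of (i) follows.

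For a row $x'$ in $S$, the vector $Qx$ is free of $z$ and has norm $\prec m^{-1/2}$. Therefore $|x'QX'r|\le\|XQx\|\|r\|\prec m^{-1/2}$. Lemma 2.1 with $t=X'r$ gives (ii). Finally, $w'\delta=(XQw)'r+O_\prec(m^{-1})$, which gives (iii). □

**Lemma 2.3.** W.o.p., $\mathcal A$ holds and every $\beta_S$ has norm at most $K+3$. Moreover, $\|\hat\beta-\tilde\beta\|\prec m^{-2}$.

**Proof:** Let $\beta^0$ minimize $L(\beta)-\beta'\Sigma\beta/(2m)$. On the event of Theorem 1.1 this function is $cm$-strongly convex, so $\|\beta^0-\tilde\beta\|\le Cm^{-2}\|\tilde\beta\|$. On the same event, a vector of norm less than $K+3$ maximizes the likelihood if and only if it equals $\beta^0$.

We claim that $P(\|\tilde\beta\|\le K+1)\ge c$. In case (II) this follows from the assumption and the previous paragraph. In case (I) it follows from (2.1) and $E\|\nabla L(\beta^\star)\|^2\le Cmp$, once $\kappa_0$ is small enough.

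By Lemma 2.2, $\|\beta_+\|^2-\|\beta_S\|^2=2\beta_S'\delta+\|\delta\|^2\prec m^{-1}$. So (1.1) shows that $\|\tilde\beta\|^2$ is within $O_\prec(m^{-1/2})$ of its mean. With the claim, this forces $\|\tilde\beta\|\le K+3/2$ w.o.p. Hence $\mathcal A$ holds and $\hat\beta=\beta^0$ w.o.p. Finally, $\|\beta_S-\tilde\beta\|\prec m^{-1/2}$ by Lemma 2.2. □

We may therefore treat $\Pi$ as quadratic in all Taylor expansions between the $\beta_S$. Put
$$\hat r_i=y_i-b'(X_i\hat\beta),\qquad\hat Q=\Big\{\sum_iX_i'W_i(\hat\beta)X_i\Big\}^{-1}.$$
Lemmas 1.1 and 2.3 show that these differ from their counterparts for $L$ and $\tilde\beta$ by $O_\prec(m^{-3/2})$ and $O_\prec(m^{-5/2})$. Such differences are negligible below.

**Definition 2.1.** A vector statistic $\theta_S$ is *stable* if:

- $\|\theta_S\|\prec1$ and $\max_{l\in S}\|X_l\theta_S\|\prec1$;
- $\|\theta_+-\theta_S\|\prec m^{-1/2}$;
- $w'(\theta_+-\theta_S)\prec m^{-1}$ whenever $w$ is free of $z$ and $\|w\|\prec1$.

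Bounded deterministic vectors are stable. By Lemma 2.2, so is $\beta_S$.

**Lemma 2.4.** The statistic $\vartheta^a_S=mQa$ is stable, uniformly over deterministic unit vectors $a$.

**Proof:** Write $H_+=H+J+X'WX$. Here $W=\operatorname{diag}b''(X\beta_+)$ and
$$J=\sum_x\{b''(x'\beta_S+x'\delta)-b''(x'\beta_S)\}xx'.$$
Lemmas 1.1 and 2.2 give $\|J\|\prec m^{1/2}$. We have
$$Q_+-Q=-Q_+(J+X'WX)Q=-Q(J+X'WX)Q_+.\tag{2.2}$$

Since $\|XQa\|\prec m^{-1}$, the first form gives $\|(Q_+-Q)a\|\prec m^{-3/2}$. It follows that $\|XQ_+a\|\prec m^{-1}$. Applying this with each cluster of $S$ in the role of $z$ gives $\max_{l\in S}\|X_lQa\|\prec m^{-1}$.

For the last property, use the second form in (2.2). The term $w'QX'WXQ_+a$ is $\prec m^{-2}$. Replacing $Q_+a$ by $Qa$ in $w'QJQ_+a$ costs $O_\prec(m^{-2})$. By Taylor's formula,
$$w'QJQa=w_1'\delta+O\Big(\sum_x|x'Qw|\,|x'Qa|\,(x'\delta)^2\Big),\qquad w_1=\sum_xb'''(x'\beta_S)(x'Qw)(x'Qa)\,x.$$
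Since $\|\mathbf XQw\|\prec m^{-1/2}$, the remainder is $\prec m^{-2}$ and $\|w_1\|\prec m^{-1}$. The vector $w_1$ is free of $z$, so $w_1'\delta\prec m^{-2}$ by Lemma 2.2(iii). □

### 2.1.3 Concentration and the Second-Order Expansion

**Lemma 2.5.** Let $\theta$ be a list of boundedly many stable statistics. In each of the following cases, $F-EF\prec m^{-1/2}$.

(a) $F=f(\theta)$, where $f$ is deterministic and $\|\nabla f(\theta)\|+\|\nabla^2f(\theta)\|\le C_\epsilon m^\epsilon(1+\|\theta\|)^C$ for all $\epsilon>0$. The members of $\theta$ may come from different, overlapping samples.

(b) $F=m^{-1}\sum_{l\in S}f(y_l,X_l\theta_S)$, where $X_l$ acts on each member of the list. Here $f$ is fixed, and it and its first two derivatives in the second argument have polynomial growth.

**Proof:** By (1.1), it suffices to show that deleting one cluster $z$ changes $F$ by $O_\prec(m^{-1})$. Expand about the value of $\theta$ computed without $z$.

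In (a), the gradient there is free of $z$, so the linear term is $\prec m^{-1}$. The remainder is $\prec m^{-1}$ because the increment of $\theta$ has norm $\prec m^{-1/2}$.

In (b), the summand of $z$ contributes $O_\prec(m^{-1})$. The gradient of the other summands is $m^{-1}\sum_lX_l'\nabla f$. It is free of $z$ and has norm $\prec1$, so the linear term is again $\prec m^{-1}$. The remainder is $\prec m^{-1}\|\mathbf X\|^2m^{-1}\prec m^{-1}$. □

Now take $|S|=m-1$ and a unit vector $v$. Put $\vartheta=mQv$ and $D=m\,v'\delta$. By Lemma 2.2, $D\prec1$.

**Lemma 2.6.** There is a deterministic function $\psi$ such that
$$D=\psi(z;\beta_S,\vartheta)+O_\prec(m^{-1/2}).$$
For each fixed $\theta=(\beta,\vartheta)$, the function $\psi$ and its first two derivatives in any unit direction of $\theta$ have $L^q$ norms over $z$ at most $C_{q,\epsilon}m^\epsilon(1+\|\theta\|)^C$.

**Proof:** Take the inner product of $X'r=\nabla L_S(\beta_S+\delta)$ with $\vartheta$ and expand:
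$$\vartheta'X'r=D+\tfrac12\sum_xb'''(x'\beta_S)(x'\vartheta)(x'\delta)^2+O\Big(\sum_x|x'\vartheta|\,|x'\delta|^3\Big).$$
The remainder is $\prec m^{-1/2}$. Replacing $\delta$ by $\delta^0=QX'r$ in the quadratic term costs at most
$$C\max_x|x'\vartheta|\;\|\mathbf X(\delta+\delta^0)\|\,\|\mathbf X(\delta-\delta^0)\|\prec m^{-1/2}.$$
Define the $N\times N$ matrices
$$G=XQX',\qquad M=\sum_xb'''(x'\beta_S)(x'\vartheta)\,XQxx'QX'.$$
We have shown that $D=(X\vartheta)'r-\frac12r'Mr+O_\prec(m^{-1/2})$. By Lemma 2.2, $X\delta=Gr+O_\prec(m^{-1/2})$.

Condition on $X$. Consider two of its rows, with directions $a_1,a_2$ and lengths $l_1,l_2$. The corresponding entries of $G$ and $M$ are $l_1l_2/m$ times
$$a_1'\vartheta_S^{a_2}\qquad\text{and}\qquad\frac1m\sum_xb'''(x'\beta_S)(x'\vartheta)(x'\vartheta_S^{a_1})(x'\vartheta_S^{a_2}).$$
Lemma 2.5 applies to both, uniformly in $a_1,a_2$. So $\bar G=E(G\mid X)$ and $\bar M=E(M\mid X)$ satisfy
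$$\|G-\bar G\|+\|M-\bar M\|\prec m^{-1/2},\qquad\|\bar G\|+\|\bar M\|\le C_\epsilon m^{\epsilon-1}\|X\|^2.$$

For $\eta\in\mathbb R^N$, let $\mathsf r(\eta)$ solve
$$\mathsf r=y-b'(\eta+\bar G\mathsf r).$$
A solution exists. Indeed, minimize $\sum_j\{b(\omega_j)-y_j\omega_j\}+\|u\|^2/2$ over $u$, where $\omega=\eta+\bar G^{1/2}u$, and take $\mathsf r=y-b'(\omega)$.

For any diagonal $V$ with $0\le V\le KI$, the identity $(I+V\bar G)^{-1}V=V^{1/2}(I+V^{1/2}\bar GV^{1/2})^{-1}V^{1/2}$ gives
$$\|(I+V\bar G)^{-1}V\|\le K,\qquad\|(I+V\bar G)^{-1}\|\le1+K\|\bar G\|.$$
The mean value theorem and implicit differentiation now show that the solution is unique, and that
$$\|\mathsf r\|\le(1+K\|\bar G\|)\|y-b'(\eta)\|,\qquad\|\nabla\mathsf r\|\le K,\qquad\|\nabla^2\mathsf r\|\le C(1+\|\bar G\|)^3.$$

By definition, $r=\mathsf r(X\beta_S+X\delta-\bar Gr)$. Hence $r=\mathsf r(X\beta_S)+O_\prec(m^{-1/2})$. The lemma follows with
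$$\psi(z;\beta,\vartheta)=(X\vartheta)'\mathsf r(X\beta)-\tfrac12\mathsf r(X\beta)'\bar M\,\mathsf r(X\beta).$$
The derivative bounds hold because a unit direction $h$ enters only through $Xh$, and $\|Xh\|\lesssim1$. □

### 2.1.4 Proof of the Theorem

Lemma 2.3 gives the claim about $\mathcal A$ and allows us to replace $\hat\beta$ by $\tilde\beta$. Let $E_i$ denote expectation given $Z_1,\dots,Z_i$. Let $D_i$ and $\theta_{-i}$ be $D$ and $(\beta_S,\vartheta)$ when $z=Z_i$ and $S$ consists of the other clusters. Since $\beta_S$ does not depend on $Z_i$,
$$\sqrt m\,v'(\tilde\beta-E\tilde\beta)=m^{-1/2}\sum_{i=1}^md_i,\qquad d_i=(E_i-E_{i-1})D_i\prec1.$$

Define $\Psi(\theta,\theta^\circ)=\operatorname{Cov}_z\{\psi(z;\theta),\psi(z;\theta^\circ)\}$. Let $\theta^\circ_{-i}$ be computed like $\theta_{-i}$, but with $Z_{i+1},\dots,Z_m$ replaced by independent copies. By Lemma 2.6,
$$E_{i-1}d_i^2=\operatorname{Var}_z\{E_{i-1}\psi(z;\theta_{-i})\}+O_\prec(m^{-1/2})=E_{i-1}\Psi(\theta_{-i},\theta^\circ_{-i})+O_\prec(m^{-1/2}).$$
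The function $\Psi$ satisfies the hypothesis of Lemma 2.5(a). Therefore, with $c_i=Ed_i^2$,
$$E_{i-1}d_i^2-c_i\prec m^{-1/2}.$$

The statistic $\tilde\beta$ is symmetric in the clusters. Its Hoeffding decomposition gives $c_i=\sum_{k\ge1}\binom{i-1}{k-1}\gamma_k$ with all $\gamma_k\ge0$, so $c_i$ is nondecreasing in $i$. Both parts of the theorem now follow from Proposition A.1. □

## 2.2 The Center and the Sandwich Variance

The sandwich estimator is $\hat\sigma_v^2=m\sum_i(v'\hat QX_i'\hat r_i)^2$.

**Theorem 2.2.** Under Assumptions 1.1–1.3, uniformly over unit vectors $v$,
$$\|\beta^\dagger-\beta^\star\|\le C\kappa,\qquad|\tau_v-\sigma_v|\le C\kappa^{1/4},\qquad\hat\sigma_v-\sigma_v=O_P(\kappa^{1/4}).$$

The ratio $\kappa$ may tend to zero arbitrarily slowly, so no factor $m^\epsilon$ can be lost in the proof. Keep the notation of Lemma 2.6, and put
$$w=A^{-1}v,\qquad\zeta=w'X'\{y-b'(X\beta^\star)\},\qquad D^{\rm sw}=m\,v'Q_+X'r.$$

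**Lemma 2.7.** $|D-\zeta|+|D^{\rm sw}-\zeta|\lesssim\kappa^{1/4}$.

**Proof:** We first compare $\vartheta$ with $w$. Since $\vartheta-w=-Q(H-mA)w$, it suffices to bound $(H/m-A)w$. If $H$ were evaluated at $\beta^\star$, this vector would have norm $\lesssim\sqrt\kappa$, by Burkholder's inequality. Put $\Delta=\beta_S-\beta^\star$. The change due to evaluating $H$ at $\beta_S$ has norm at most
$$\sup_{\|h\|=1}\frac Cm\sum_x|x'w|\,|x'h|\min(1,|x'\Delta|)\le\sup_{\|h\|=1}\frac Cm\sum_x|x'w|\big\{(|x'h|-T)_++T|x'\Delta|\big\}.$$
By (1.3) with $\omega_l=\|X_lw\|$, this is $\lesssim T^{-1}+\sqrt\kappa+T\sqrt\kappa$. Taking $T=\kappa^{-1/4}$ gives $\|\vartheta-w\|\lesssim\kappa^{1/4}$. The vector $\vartheta-w$ is free of $z$. Together with Lemma 2.2(i), this yields
$$\vartheta'X'r-\zeta\lesssim\kappa^{1/4}.\tag{2.3}$$

Next put $\mathcal T(a)=\sum_x|x'\vartheta|(x'a)^2$. We claim that
$$\mathcal T(QX'u+a_1)\lesssim\sqrt\kappa\quad\text{if }\|u\|\lesssim1\text{ and }\|a_1\|\prec m^{-1}.\tag{2.4}$$
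First, $\mathcal T(a_1)\prec m^{-1}$ by Lemmas 1.1 and 2.4. Second, $\mathcal T(QX'u)\le\|u\|^2\sum_x|x'\vartheta|\,\|XQx\|^2$. Given the clusters in $S$, this sum has $L^q$ norm at most $C_q\|Q\|^2\sum_x|x'\vartheta|\,\|x\|^2$. That is $\lesssim\kappa$, by (1.3) with $T=0$ and $\omega_l=\|X_l\|^2/p$. This proves (2.4).

Taylor's formula gives $|D-\vartheta'X'r|\le C\mathcal T(\delta)$, and (2.4) applies to $\delta$ by Lemma 2.2(ii).

Finally, let $a=Q_+X'r$, so that $\|Xa\|\lesssim\kappa$. By (2.2),
$$a=QX'(r-WXa)-QJa,\qquad\|QJa\|\prec m^{-1}.$$
So (2.4) applies to $a$ as well, and
$$|D^{\rm sw}-\vartheta'X'r|\le K\|X\vartheta\|\|Xa\|+C\{\mathcal T(a)+\mathcal T(\delta)\}\lesssim\sqrt\kappa .$$
Combine these bounds with (2.3). □

**Proof of the Theorem:** Let $\zeta_i$ be $\zeta$ for cluster $i$. These variables are iid with mean zero and variance $\sigma_v^2$. Deleting cluster $i$ changes $\sqrt m\,v'\tilde\beta-m^{-1/2}\sum_l\zeta_l$ by $m^{-1/2}(D_i-\zeta_i)$. So (1.1) and Lemma 2.7 give the bound on $\tau_v$.

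Up to negligible errors, $\hat\sigma_v$ is the root mean square of the $D_i^{\rm sw}$. It is therefore within $O_P(\kappa^{1/4})$ of the root mean square of the $\zeta_i$. The latter is $\sigma_v+O_P(m^{-1/4})$, and $m^{-1}\le\kappa$.

For the center, the likelihood equations and exchangeability give $EX'r=m^{-1}E\nabla\Pi(\tilde\beta)$, which has norm at most $Cm^{-1}$. Replacing $r$ by $y-b'(X\beta_S)$ changes $Eh'X'r$ by at most $C\kappa$ for every unit $h$, since $\|X\delta\|\lesssim\kappa$. By independence and Taylor's formula,
$$E\big[h'X'\{y-b'(X\beta_S)\}\big]=-h'A(E\beta_S-\beta^\star)+O(E\|\beta_S-\beta^\star\|^2).$$
The remainder is $O(\kappa)$, so $\|E\beta_S-\beta^\star\|\le C\kappa$. Lemma 2.7 also gives $\|E\delta\|\le C/m$, which completes the proof. □

**Corollary 2.1.** Let Assumptions 1.1 and 1.2 hold, and suppose $B\ge I/K$.

(i) There is $\kappa_1>0$ such that Theorem 2.1(i) holds for every unit $v$ whenever $p\le\kappa_1m$.

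(ii) If $p=o(m)$, then
$$\sqrt m\,v'(\hat\beta-\beta^\star)/\hat\sigma_v\to N(0,1)\quad\text{if and only if}\quad\sqrt m\,v'(\beta^\dagger-\beta^\star)\to0.$$
This holds uniformly over all but $o(p)$ of the coordinate directions. It holds in every direction if $p=o(\sqrt m)$.

**Proof:** We have $\sigma_v\ge c$, so $\tau_v\ge c/2$ for small $\kappa$. This gives (i) and the equivalence in (ii). Also $m\|\beta^\dagger-\beta^\star\|^2\le Cp\kappa$. Hence at most $Cp\sqrt\kappa$ coordinates satisfy $m(\beta_k^\dagger-\beta_k^\star)^2>\sqrt\kappa$, and the whole sum tends to zero if $p=o(\sqrt m)$. □

**Remark:** The sandwich formula needs $p=o(m)$. For least squares with $N=1$, standard Gaussian covariates and independent standard Gaussian errors, $\sigma_v^2=1$, whereas $\tau_v^2=m/(m-p-1)+o(1)$. The barrier at $p\asymp\sqrt m$ for centering at $\beta^\star$ in every direction is also known to be real [5, 17].

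## 2.3 Extra Variables

The sandwich estimator can fail when $p$ is proportional to $m$, even in linear models [3]. For model selection we need a replacement that is valid for the variables that ought to be left out.

Let $x_i^{(k)}$ be column $k$ of $X_i$, and let $X_i^{[k]}$ consist of the other columns. Let $e_k$ be the $k$th coordinate vector, and write $\tau_k=\tau_{e_k}$.

**Definition 2.2.** Variable $k$ is *null* if $E(x_1^{(k)}\mid X_1^{[k]},y_1)=X_1^{[k]}\pi$ for some deterministic vector $\pi$.

Linearity conditions of this kind go back to Li and Duan [16]. The conditional covariance of $x_1^{(k)}$ is unrestricted.

Let $\hat\pi_{-i}$ be the least squares coefficient of $x^{(k)}$ on $X^{[k]}$, computed without cluster $i$. Put $\hat\xi_i=x_i^{(k)}-X_i^{[k]}\hat\pi_{-i}$ and
$$\hat\tau_k^2=m\,\hat Q_{kk}^2\sum_{i=1}^m\big(\hat r_i'x_i^{(k)}\big)\big(\hat r_i'\hat\xi_i\big).$$
Multiplying an observation by its leave-out residual is the device of Kline, Saggio and Sølvsten [13]. Here it is applied to a covariate.

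**Theorem 2.3.** Under Assumptions 1.1–1.3, for every $\epsilon>0$ and uniformly over null variables $k$,
$$|\beta_k^\dagger|\le Cm^{-1+\epsilon},\qquad\text{and w.o.p.}\quad|\hat\tau_k^2-\tau_k^2|\le m^{-1/2+\epsilon}.$$

**Proof:** Let $a$ have $k$th entry $1$ and remaining entries $-\pi$, and put $\xi_i=X_ia$. Let $\mathcal H$ be the σ-field generated by all the pairs $(X_i^{[k]},y_i)$. Given $\mathcal H$, the $\xi_i$ are independent and centered. In particular, $a'\Sigma\beta=0$ whenever $\beta_k=0$. Also $\|a\|\le K$, because $a'\Sigma a\le\Sigma_{kk}$.

*Step 1: the center.* Let $\beta^c$ minimize $L$ subject to $\beta_k=0$. Put $r_i^c=y_i-b'(X_i\beta^c)$ and $g_i=\xi_i'r_i^c$. Both $\beta^c$ and $r_i^c$ are $\mathcal H$-measurable.

Strong convexity gives $\|\beta^c\|\le\Lambda\|\nabla L(0)\|/m\prec1$, where $\Lambda$ is $\Lambda_S$ for the full sample. Hence $\sum_i\|r_i^c\|^2\prec m$, and Burkholder's inequality gives $\sum_ig_i\prec m^{1/2}$.

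The vector $\nabla L(\beta^c)$ is a multiple of $e_k$, and $a'\nabla\Pi(\beta^c)=0$. Taking the inner product with $a$ shows that
$$\nabla L(\beta^c)=-e_k\sum_ig_i.$$
By Lemma 2.4, Lemma 2.1 applies to the full sample with this value of $t$. It gives
$$\tilde\beta_k=Q_{kk}\sum_ig_i+O_\prec(m^{-1}),\qquad\max_i\|X_i(\beta^c-\tilde\beta)\|\prec m^{-1/2}.\tag{2.5}$$
By Lemma 2.5(a), $mQ_{kk}=\bar q+O_\prec(m^{-1/2})$, where $\bar q=mEQ_{kk}\le C$. The $g_i$ are centered, uncorrelated and identically distributed. Hence $|\beta_k^\dagger|\le Cm^{-1+\epsilon}$ and
$$\tau_k^2=\bar q^{\,2}Eg_1^2+O(m^{-1/2+\epsilon}).\tag{2.6}$$

By (2.5), $r_i^c$ differs from $y_i-b'(X_i\tilde\beta)$ by $O_\prec(m^{-1/2})$. So Lemma 2.5(b), applied to the list $(a,\tilde\beta)$, gives
$$m^{-1}\sum_ig_i^2=Eg_1^2+O_\prec(m^{-1/2}).\tag{2.7}$$

*Step 2: the estimator.* Write $U_i=X_i^{[k]}$, $\Gamma=\sum_lU_l'U_l$ and $\Gamma_i=\Gamma-U_i'U_i$. Restrict to the event that $\Gamma_i\ge cmI$ for all $i$. It belongs to $\mathcal H$, and it holds w.o.p. by (1.4). Then
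$$\hat\xi_i=\xi_i-\sum_{l\ne i}P_{il}\xi_l,\qquad P_{il}=U_i\Gamma_i^{-1}U_l'.$$
We have $\sum_{l\ne i}\|P_{il}\|^2\le\operatorname{tr}U_i\Gamma_i^{-1}U_i'\prec1$. By Burkholder's inequality, the sum of $P_{il}\xi_l$ over any fixed set of indices $l\neq i$ is therefore $\prec1$.

We may thus replace $\hat r_i$ by $r_i^c$ in $\hat\tau_k^2$, at a cost of $O_\prec(m^{-1/2})$. Put $\mu_i=r_i^{c\prime}U_i\pi$, which is $\mathcal H$-measurable and $\prec1$. The sum in $\hat\tau_k^2$ becomes
$$\sum_ig_i^2+\sum_i\mu_ig_i-\sum_{i\ne l}g_i\,r_i^{c\prime}P_{il}\xi_l-\sum_{i\ne l}\mu_i\,r_i^{c\prime}P_{il}\xi_l .$$
We show that the last three sums are $\prec m^{1/2}$.

The second sum is a martingale with increments $\prec1$. So are the two halves $l<i$ and $l>i$ of the third sum, with $i$ taken in increasing and decreasing order respectively.

For the fourth sum, write $P_{il}=V_iU_i\Gamma^{-1}U_l'$, where $V_i=I+U_i\Gamma_i^{-1}U_i'$ has norm $\prec1$. The blocks $U_i\Gamma^{-1}U_l'$ form an orthogonal projection. With its diagonal blocks removed, this matrix has norm at most $2$. So the $\mathcal H$-measurable vector of coefficients of the $\xi_l$ has norm at most $2(\sum_i\|\mu_iV_ir_i^c\|^2)^{1/2}\prec m^{1/2}$. Burkholder's inequality applies once more.

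The theorem now follows from (2.6) and (2.7). □

## 2.4 Logistic Regression: A Special Case

Take $b(t)=\log(1+e^t)$ and suppose the data follow a mixed model. Given the covariates and a random effect $u_i$, the responses in cluster $i$ are independent Bernoulli variables with means $F_0(x_{ij}'\beta_0+u_i)$. Here $\|\beta_0\|\le K$, and $F_0:\mathbb R\to(0,1)$ is any fixed continuous function. The effect $u_i$ has any fixed law and is independent of the covariates and the cluster size. Thus the working model omits the random effect and may also have the wrong link.

Variable $k$ is null if $\beta_{0k}=0$ and the conditional mean of $x_1^{(k)}$, given $X_1^{[k]}$ and the cluster size, is $X_1^{[k]}\pi$.

**Theorem 2.4.** In this model, suppose the covariates satisfy Assumption 1.2. Then Assumptions 1.1 and 1.2 hold with a larger $K$, and $B\ge cI$. If Assumption 1.3 also holds, there is $\tau_0>0$ such that:

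(i) $\tau_k\ge\tau_0$ for every null variable $k$;

(ii) in any orthonormal basis, $\tau_v\ge\tau_0$ for all but $O(m^\epsilon)$ basis vectors $v$, for every $\epsilon>0$.

**Proof:** When $X_1\beta_0$ and $u_1$ lie in fixed bounded sets, every response pattern has conditional probability bounded below. Together with (1.2), this gives $c_1>0$ such that, for every unit $h$, the event
$$\mathcal E_h=\big\{\|X_1h\|\ge c_1,\ \ y_{1j}=\mathbf 1(x_{1j}'h>0)\text{ for all }j\big\}$$
has probability at least $c_1$.

Always $\ell_1\ge0$, and $\ell_1(-th)\ge c_1t$ on $\mathcal E_h$ for $t>0$. Hence $E\ell_1(\beta)\ge c_1^2\|\beta\|$. Since $E\ell_1(0)=N\log2$, the parameter $\beta^\star$ exists and is bounded.

On $\mathcal E_h$, for every $\eta\in\mathbb R^N$,
$$h'X_1'\{y_1-b'(\eta)\}=\sum_j|x_{1j}'h|\,|y_{1j}-b'(\eta_j)|\ge c_1\{1-b'(\|\eta\|)\}.\tag{2.8}$$
Take $\eta=X_1\beta^\star$, which is tight. This shows that $B\ge cI$.

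For the remaining claims, note that $mE(v'Qv)\ge m/E(v'Hv)\ge c$ for every unit $v$, by Jensen's inequality. For (i), apply (2.8) with $h=a/\|a\|$ and $\eta=X_1\beta^c$. This vector is tight by (2.5) and Lemma 2.2(i). Since $\|a\|\ge1$, we get $Eg_1^2\ge c$, and (2.6) proves (i).

For (ii), let $z=Z_1$, $\bar Q=EQ$ and $\bar r=E(r\mid z)$. Lemma 2.5(a) gives $m\,a_1'(Q-\bar Q)a_2\prec m^{-1/2}$, uniformly over deterministic unit vectors $a_1,a_2$. The residuals are bounded, so
$$\|E\{m(Q-\bar Q)X'r\mid z\}\|\le C_\epsilon m^{\epsilon-1/2}\|X\|.$$
With Lemma 2.2(ii), this gives
$$E(m\delta\mid z)=m\bar QX'\bar r+\rho,\qquad\|\rho\|\prec1.$$

Let $h$ be the direction of $m\bar Qv$, a vector of length at least $c$. Since $X\beta_+$ is tight, there is a constant $T$ such that $P(\|X\beta_+\|\le T\mid z)\ge1/2$ outside an event of probability $c_1/2$. Apply (2.8) to $h$ and to $-h$. Each of the events $h'X'\bar r\ge c$ and $h'X'\bar r\le-c$ then has probability at least $c_1/2$.

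The variance of $\sqrt m\,v'\tilde\beta$ is at least that of its first Hoeffding component, which is $\operatorname{Var}E(D\mid z)$. Consequently $\tau_v\ge c-\|v'\rho\|_2$. Over an orthonormal basis, $\sum_v\|v'\rho\|_2^2=E\|\rho\|^2\le C_\epsilon m^\epsilon$, which proves (ii). □

Fix a level $\alpha_0\in(0,1)$ and let $t_p=\Phi^{-1}(1-\alpha_0/(2p))$. Select variable $k$ when $m\hat\beta_k^2>t_p^2\hat\tau_k^2$. Select nothing if these statistics are undefined.

**Corollary 2.2.** Under the conditions of Theorem 2.4, including Assumption 1.3, suppose that $p_0$ of the variables are null. The expected number of null variables selected is
$$\alpha_0\,\frac{p_0}{p}\,\{1+O(m^{-1/5})\}.$$
For fixed $\epsilon>0$, all variables with $|\beta_k^\dagger|\ge m^{-1/2+\epsilon}$ are selected w.o.p.

**Proof:** We have $t_p\le C\sqrt{\log m}$, and $c\le\tau_k\le C$ for null $k$. By Theorems 2.1(ii) and 2.3, such a variable is selected with probability
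$$2\big[1-\Phi\{t_p+O(m^{-1/4+\epsilon})\}\big]+O(m^{-3})=\frac{\alpha_0}p\{1+O(m^{-1/5})\},$$
where $\epsilon$ is taken small. Summing over null $k$ gives the first claim.

For any $k$, the vector $\hat\pi_{-i}$ is independent of cluster $i$ and has norm $\prec1$. Hence $\hat\tau_k^2\prec1$. Also $T_{e_k}\prec1$, and the second claim follows. □

## 2.5 Conclusions

Under Assumptions 1.1–1.3, the normal shape of the misspecified MLE persists to dimensions proportional to the sample size, at nearly the classical rate. Its center and variance are what change. In the worst direction the center can leave the Kullback–Leibler parameter once $p$ reaches order $\sqrt m$. The sandwich formula remains valid as long as $p=o(m)$. For null variables the center stays at zero, and the variance can be estimated throughout the range we treat.

We leave open the Poisson model, clusters of unbounded size, and a lower bound on $\tau_v$ for every direction in case (II).

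# Appendix A. Probability Results

**Proposition A.1.** Let $d_1,\dots,d_m$ be martingale differences. Suppose that $c_i=Ed_i^2$ is nondecreasing and that, uniformly in $i$,
$$d_i\prec1,\qquad E_{i-1}d_i^2-c_i\prec m^{-1/2}.$$
Put $Y_i=m^{-1/2}\sum_{j\le i}d_j$ and $\tau^2=m^{-1}\sum_ic_i$. Then both conclusions of Theorem 2.1 hold with $(Y_m,\tau)$ in place of $(T_v,\tau_v)$.

**Proof of (i):** We adapt the argument of [2]. Take $\epsilon$ small and put
$$\Delta=\sup_t|P(Y_m\le t)-\Phi(t/\tau)|,\qquad\varsigma=m^{-1/2+2\epsilon},\qquad\rho_i^2=\varsigma^2+m^{-1}\sum_{j>i}c_j .$$
Monotonicity of the $c_j$ gives $\rho_i^2\ge\varsigma^2+\tau^2(m-i)/m$. Hence
$$\sum_{i=1}^m\rho_i^{-3}\le Cm/\varsigma,\qquad\sum_{i=1}^m\rho_i^{-2}\le Cm\log m .$$

Fix $t$ and let $f_i(u)=\Phi((t-u)/\rho_i)$. Take $\nu$ independent of the martingale. Then $f_{i-1}(u)=Ef_i(u+\nu\sqrt{c_i/m})$. Expand $f_i$ to second order at $Y_{i-1}$, with a third-order remainder, in both $Ef_i(Y_i)$ and $Ef_{i-1}(Y_{i-1})$. The linear terms have mean zero. The quadratic terms differ by
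$$\frac1{2m}E\{f_i''(Y_{i-1})(E_{i-1}d_i^2-c_i)\}.$$

We have $\rho_i\le m^{\epsilon/2}$. W.o.p., $|d_i|$ and $|\nu|\sqrt{c_i}$ are at most $m^{\epsilon/3}$, and $|E_{i-1}d_i^2-c_i|\le m^{-1/2+\epsilon/2}$. Also $|f_i''|\le C\rho_i^{-2}$ and $|f_i'''|\le C\rho_i^{-3}$. Both derivatives are smaller than any power of $m^{-1}$ when $|u-t|\ge\rho_i\log m$. Therefore
$$|Ef_i(Y_i)-Ef_{i-1}(Y_{i-1})|\le Cm^{-3/2+\epsilon}\rho_i^{-3}P(|Y_{i-1}-t|\le2\rho_i\log m)+O(m^{-3}).$$

By Burkholder's inequality, $Y_m-Y_{i-1}\prec\sqrt{(m-i+1)/m}\le C\rho_i$. So the probability on the right is at most $2\Delta+Cm^\epsilon\rho_i$. Summing over $i$ gives
$$|P(Y_m+\varsigma\nu\le t)-\Phi(t/\rho_0)|\le Cm^{-\epsilon}\Delta+Cm^{-1/2+3\epsilon}.$$
Since $|\nu|\le\log m$ w.o.p. and $\rho_0^2=\tau^2+\varsigma^2$, we obtain $\Delta\le Cm^{-\epsilon}\Delta+Cm^{-1/2+3\epsilon}$. This proves (i), because $\epsilon$ is arbitrary.

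**Proof of (ii):** We use Skorokhod's representation [11, Theorem A.1]. The martingale has the same law as $\mathcal B(\sum_{j\le i}\chi_j)$, where $\mathcal B$ is a Brownian motion. The times $\chi_i\ge0$ are adapted to a filtration $\mathcal G_i$ and satisfy
$$E(\chi_i\mid\mathcal G_{i-1})=m^{-1}E(d_i^2\mid d_1,\dots,d_{i-1}),\qquad E\chi_i^q\le C_qm^{-q}E|d_i|^{2q}.$$
By Jensen's inequality, $E(\chi_i\mid\mathcal G_{i-1})-c_i/m\prec m^{-3/2}$. Burkholder's inequality then gives $\sum_i\chi_i-\tau^2\prec m^{-1/2}$.

W.o.p., $\mathcal B$ moves by at most $m^{-1/4+\epsilon}$ within time $m^{-1/2+\epsilon}$ of $\tau^2$. Thus $|\mathcal B(\sum_i\chi_i)-\mathcal B(\tau^2)|\le m^{-1/4+\epsilon}$ w.o.p. Since $\mathcal B(\tau^2)$ has the law of $\tau\nu$, this proves (ii). □
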